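# Method with Large Batches for Finite-Sum Variational Inequalities in the $\ell_1$ Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone variational inequalities with $M$ Lipschitz components can be solved to accuracy $\varepsilon$ with $\tilde{\mathcal O}(M+\sqrt M/\varepsilon)$ oracle calls. Pichugin et al. proved that in $\ell_p$ setups, $p\in[1,2]$, this bound survives batches of size $b\le\sqrt M$. For larger batches their bound grows as $b/\varepsilon$. For $p=1$, which includes the simplex, we replace $b/\varepsilon$ by $b/\varepsilon^{2/3}$ for all $b\le M$. Batching is therefore free up to $b=\min\{M,\sqrt M\varepsilon^{-1/3}\}$, and general nonlinear problems can be solved in $\tilde{\mathcal O}(\varepsilon^{-2/3})$ rounds of queries, with polylogarithmic dependence on the dimension. For every fixed $p\in(1,2]$ no such improvement is possible.

## 1 Introduction

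We study the composite variational inequality (VI)

$$\text{find } x^*\in\mathcal X:\qquad \langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\forall x\in\mathcal X, \tag{1}$$

where $g$ is proper, convex and lower semicontinuous, and the monotone operator $F$ is an average of $L$-Lipschitz components:

$$F=\frac1M\sum_{m=1}^M F_m. \tag{2}$$

We write $\kappa=LR^2/\varepsilon$, where $R$ is the radius of the domain ($R=1$ for the simplex). The symbol $\tilde{\mathcal O}$ hides powers of $\ln(n\kappa)$, where $n$ is the dimension.

**Applications.** The $\ell_1$ geometry is natural when the unknown is a probability distribution or a sparse vector. Examples are matrix games, population games and distributionally robust learning. The oracle calls of one batch can run in parallel. Hence the largest batch that does not increase the total number of calls determines how many processors can be used efficiently.

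**Our contribution and related works.** Mirror Prox [2] solves (1) with $\tilde{\mathcal O}(\kappa)$ evaluations of $F$. Variance reduction lowers the number of component calls to $\tilde{\mathcal O}(M+\sqrt M\kappa)$ [3, 4]. Matching lower bounds are known for span-restricted methods in the Euclidean, mean-square Lipschitz case [5, 6]. Euclidean methods that keep this complexity for $b\le\sqrt M$ were given in [7, 8].

The closest work is that of Pichugin, Pechin, Beznosikov, Novitskii and Gasnikov [1], who obtained the same range for $\ell_p$ setups (their Theorem 2 and Corollary 2). All these methods need order $\kappa$ iterations regardless of the batch size, which explains the threshold $\sqrt M$.

Fewer iterations are known on the simplex under additional structure. Karmarkar, O'Carroll and Sidford [9] solve bilinear games with $\tilde{\mathcal O}(\kappa^{2/3})$ evaluations of $F$ by learning the payoff matrix. Loginov et al. [10] use $\tilde{\mathcal O}(\sqrt{L_2/\varepsilon})$ evaluations, where the Euclidean Lipschitz constant $L_2$ can be as large as $nL$. We know of no earlier method that needs polynomially fewer than $\kappa$ rounds for general operators in the $\ell_1$ setting with polylogarithmic dependence on $n$.

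We prove the following.

- For $p=1$, $\tilde{\mathcal O}(M+\sqrt M\kappa)$ calls arranged in $\tilde{\mathcal O}(\kappa/\sqrt M+\kappa^{2/3})$ rounds suffice (Theorem 1, Corollaries 1 and 2). The components may be nonlinear and nonmonotone. Once $\kappa\ge M^{3/2}$, even the full batch $b=M$ is free.
- For fixed $p\in(1,2]$, every randomized method needs $\Omega(\kappa)$ rounds in dimension polynomial in $\kappa$ and $\ln b$ (Theorem 2). Thus $p=1$ is the only case of [1, Theorem 2] in which the threshold $\sqrt M$ can be raised polynomially.

**Table 1.** Bounds in the $\ell_1$ setting for batch size $b\le M$, up to logarithms.

| Reference | Oracle calls | Iterations at $b=M$ | Nonlinear $F$ |
|---|---|---|---|
| Nemirovski [2] | $M\kappa$ | $\kappa$ | ✓ |
| Alacaoglu & Malitsky [4] | $M+\sqrt{bM}\,\kappa$ | $\kappa$ | ✓ |
| Pichugin et al. [1] | $M+\sqrt M\kappa+b\kappa$ | $\kappa$ | ✓ |
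| Karmarkar et al. [9] | $M\kappa^{2/3}$ | $\kappa^{2/3}$ | |
| **This paper** | $M+\sqrt M\kappa+b\kappa^{2/3}$ | $\kappa/\sqrt M+\kappa^{2/3}$ | ✓ |

Several ingredients come from earlier work.

- Reusing one batch throughout a ball by likelihood ratios was developed for Gaussian smoothing in [11, 12]. Steps restricted to Bregman balls appear in [13].
- Replacing a distribution by a small empirical sample is classical [14].
- Our averaging steps are implicit versions of perturbed best-response dynamics [15] and double averaging [16]. Their iterates can be extrapolated accurately, as Zhang et al. [17] showed for the Euclidean Halpern iteration.
- We also use the SARAH estimator [18] and dual averaging [19].

What makes these tools work together is that empirical sampling gives a dimension-free smoothing that nearly preserves monotonicity (Lemma 1).

The result concerns oracle calls and rounds. The logarithmic factors are large, and we report no experiments. We do not know whether the exponent $2/3$ is optimal.

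## 2 Main part

Unless stated otherwise, $\|\cdot\|$ is the $\ell_1$ norm, $\|\cdot\|_*$ is the $\ell_\infty$ norm, $\mathcal X$ is the probability simplex $\Delta^n$, and $\operatorname{dom}g\subseteq\Delta^n$. Corollary 2 treats $\mathcal X=\mathbb R^n$.

**Definition 1.** An *oracle call* returns $F_m(x)$ for chosen $m$ and $x\in\mathcal X$. A *round* is a batch of calls, possibly at different points, that are all chosen before any of them is answered.

**Definition 2.** On $\Delta^n$ let

$$h(u)=\ln n+\sum_i u_i\ln u_i,\qquad V(u,v)=\sum_i u_i\ln\frac{u_i}{v_i},\qquad H(u,v)=\|\sqrt u-\sqrt v\|_2 .$$

Thus $0\le h\le\ln n$, $V$ is the Bregman distance of $h$, and $H$ is the Hellinger distance. A function is *admissible* if it equals $h+ag$ plus a linear function, with $a>0$.

We use the inequalities between $\|\cdot\|$, $H$ and $V$ from Lemma A.1 without further mention. Our assumptions are Assumptions 2 and 3b of [1].

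**Assumption 1.** $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in\mathcal X$.

**Assumption 2.** $\|F_m(u)-F_m(v)\|_*\le L\|u-v\|$ for all $m$ and all $u,v\in\mathcal X$.

### 2.1 Algorithm

Fix $0<\varepsilon\le L$ and $\delta\in(0,1)$. Put $\kappa=L/\varepsilon$ and $\Lambda=C_0\ln(2n\kappa/\delta)$. The symbols $C$, $C_1$ and $\lesssim$ refer to absolute constants independent of $C_0$. The absolute constant $C_0$ is chosen last. We may therefore assume that $\Lambda$ exceeds any given constant and that $\delta2^\Lambda$ exceeds any given polynomial in $n,\kappa,\Lambda$.

We state the method under the normalization

$$L=1,\qquad u_i\ge\frac1{16n\kappa}\quad\text{for all }u\in\operatorname{dom}g\text{ and all }i, \tag{3}$$

which is removed in the proof of Theorem 1. The parameters are

$$\sigma=\Lambda^{-2},\quad A=\Lambda^3\kappa,\quad \alpha=\min\Big\{\frac14,\frac{\sigma\sqrt M}{\Lambda A}\Big\},\quad \gamma=\min\Big\{\frac12,\frac{(\sigma/A)^{2/3}}{\alpha}\Big\},\quad \eta=\alpha\gamma,$$

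$$N=\lceil1/\eta\rceil,\quad \rho=\frac1{11\sqrt N},\quad B=\lceil\gamma M\rceil,\quad S=\lceil2\Lambda/\alpha\rceil,\quad K=\lceil2\Lambda/\gamma\rceil .$$

Let $q(\beta)=\frac{1-\beta/2}{1-\beta}$, so that $e^{\beta/2}\le q(\beta)\le\frac32$ for $0<\beta\le\frac12$. Define the weights $A_s=A\,q(\alpha)^{s-S}$ and $\theta_k=q(\gamma)^{k-K}$. Substitution gives

$$A\eta\rho\le\sigma,\qquad \frac{A^2\eta^2}{B}\le\frac{\gamma\sigma^2}{\Lambda^2},\qquad \max\{A_0,A\theta_0\}\le Ae^{-\Lambda}\le\sigma\rho^2,\qquad SK\rho^2\lesssim\Lambda^2. \tag{4}$$

For $z\in\Delta^n$ let $\hat z=\frac1N\sum_{l=1}^N\mathbf e_{i_l}$, where the indices $i_l$ are drawn independently from the distribution $z$. A *base* is a vector $y\in(1-\eta)\Delta^n$. The smoothed operator is

$$G_y(z)=\mathbb E\,F(y+\eta\hat z).$$

For $c,u\in\operatorname{dom}g$ and a sample $\hat c$ with indices $i_1,\dots,i_N$, define

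$$\tilde u=\min(u,2c)+\|(u-2c)_+\|\,c\in\Delta^n,\qquad W(u,\hat c)=\prod_{l=1}^N\frac{\tilde u_{i_l}}{c_{i_l}} .$$

The map $\operatorname{clip}$ truncates each coordinate to $[-\tau,\tau]$, where $\tau=B\sigma\rho/\Lambda$. In the algorithms, all samples and all indices $m_j$ (uniform on $\{1,\dots,M\}$) are drawn afresh and independently.

**Algorithm 1.** $\operatorname{LocalStep}(\psi,t,y,c)$

1. For $j=1,\dots,B$, draw two samples $\hat c_j,\hat c_j'$ from $c$ and compute $D_j=F_{m_j}(y+\eta\hat c_j)-F_{m_j}(y+\eta\hat c'_j)$
2. $\mathcal B=\{u\in\operatorname{dom}g: V(u,c)\le\rho^2\}$
3. **for** $j=1,\dots,B$ **do**
4. $\quad u_j=\arg\min_{u\in\mathcal B}\{\sum_{i<j}\langle Z_i,u\rangle+j\psi(u)+\sigma BV(u,c)\}$
5. $\quad Z_j=\operatorname{clip}(t\,W(u_j,\hat c_j)D_j)$
6. **return** $\hat\ell=\psi+\langle\frac1B\sum_jZ_j,\cdot\rangle$, $\ w=\arg\min_{\mathcal B}\hat\ell$, $\ z=\frac1B\sum_ju_j$

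**Algorithm 2.** Averaging Method with Smoothing and Large Batches

1. $r_0=h+A_0(g+\langle F(\mathbf 1/n),\cdot\rangle)$, $\ x_0=w^0=\arg\min r_0$
2. **for** epochs $s=0,\dots,S-1$ **do**
3. $\quad v_0=w_0=w^s$
4. $\quad$ **for** steps $k=0,\dots,K-1$ **do**
5. $\qquad y=(1-\alpha)x_s+\alpha(1-\gamma)v_k$, $\ t=\theta_{k+1}A_{s+1}$, $\ w=w_k$
6. $\qquad \phi=(1-\theta_{k+1})r_s+\theta_{k+1}(h+A_{s+1}g)$
7. $\qquad$ **repeat**
8. $\qquad\quad c=w$
9. $\qquad\quad$ **if** this is the first pass of the epoch, $\hat G=\frac1M\sum_{m=1}^MF_m(y+\eta\hat c_m)$
10. $\qquad\quad$ **else** $\hat G\leftarrow\hat G+\frac1B\sum_{j=1}^B[F_{m_j}(y+\eta\hat c_j)-F_{m_j}(y^-+\eta\hat c^{\,-}_j)]$
11. $\qquad\quad(\hat\ell,w,z)=\operatorname{LocalStep}(\phi+t\langle\hat G,\cdot\rangle,t,y,c)$, $\ (y^-,c^-)=(y,c)$
12. $\qquad$ **until** $V(w,c)<\rho^2$
13. $\qquad w_{k+1}=w$, $\ z_{k+1}=z$, $\ v_{k+1}=(1-\gamma)v_k+\gamma z$
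14. $\quad r_{s+1}=\hat\ell$, $\ w^{s+1}=w_K$, $\ x_{s+1}=(1-\alpha)x_s+\alpha v_K$
15. **return** $x_S$

The query points of one pass through lines 8–11 depend only on $y,c,y^-,c^-$ and fresh randomness. Each pass is therefore one round, and we call $t$ its *weight*. The functions $r_s,\phi,\psi,\hat\ell$ are all admissible. So the work between rounds consists of entropic proximal steps for $g$ with one additional KL constraint.

Lines 7–12 approximately solve the implicit equation $z=\arg\min\{\phi+t\langle G_y(z),\cdot\rangle\}$. A pass that ends on the boundary of $\mathcal B$ only moves the center $c$, much like a null step of a bundle method. Lines 9–10 track $G_y(c)$ with one full sum per epoch.

Informally, the exponent $2/3$ arises as follows. The squared distances between consecutive points $w_k$ sum to $\tilde{\mathcal O}(1)$. Over about $1/\eta$ steps, a typical distance is thus $\rho\approx\sqrt\eta$, which is the range over which a sample of size $N$ can be reweighted. Smoothing and truncation act like an operator error $\eta\rho^2$, while a step tolerates an error $\varepsilon\rho$. This allows $\eta\approx\varepsilon^{2/3}$.

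### 2.2 Analysis

Accuracy is measured by the gap function

$$\operatorname{Gap}(x)=\sup_{u\in\mathcal C}\big[\langle F(u),x-u\rangle+g(x)-g(u)\big],$$

where $\mathcal C=\operatorname{dom}g$ in the simplex case. Lemmas 1–7 use Assumptions 1, 2 and the normalization (3).

A *state* is a pair $(y,\pi)$, where $y$ is a base and $\pi$ is a distribution on a finite subset of $\Delta^n$ of diameter at most $3\rho$. Its *mean*, *position*, *value* and *defect* are

$$z=\mathbb E_\pi u,\qquad X=y+\eta z,\qquad Y=\mathbb E_\pi G_y(u),\qquad \nu=\mathbb E_\pi\langle G_y(u),u-z\rangle .$$

The first lemma bounds the loss of monotonicity caused by smoothing.

**Lemma 1.** For all bases $y,y'$ and all $z,z'\in\Delta^n$,

$$\|G_{y'}(z')-G_y(z)\|_*\le\|y'-y\|+\eta\|z'-z\|, \tag{5}$$

and the same holds for the smoothing of each $F_m$. For any two states,

$$\tfrac1\eta\langle Y'-Y,X'-X\rangle\ge-\nu-\nu'-C\eta\rho^2(\|z'-z\|+\rho). \tag{6}$$

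*Proof.* Draw the pairs $(i_l,i_l')$ independently from a coupling of $z$ and $z'$ with $\mathbb P(i_l\ne i'_l)=\frac12\|z'-z\|$. Then $\mathbb E\|\hat z'-\hat z\|\le\|z'-z\|$, which gives (5).

Let $D=F(y'+\eta\hat z')-F(y+\eta\hat z)$ and $\omega_l=\mathbf e_{i'_l}-\mathbf e_{i_l}-(z'-z)$. Then $\mathbb E\omega_l=0$ and $\mathbb E\|\omega_l\|\le2\|z'-z\|$. By monotonicity,

$$0\le\langle\mathbb ED,\,y'+\eta z'-y-\eta z\rangle+\frac\eta N\sum_{l=1}^N\mathbb E\langle D,\omega_l\rangle .$$

Let $D^{(l)}$ be $D$ with the $l$-th pair replaced by $(1,1)$. It is independent of $\omega_l$, and $\|D-D^{(l)}\|_*\le4\eta/N$. Hence $\mathbb E\langle D,\omega_l\rangle=\mathbb E\langle D-D^{(l)},\omega_l\rangle\le8\eta\|z'-z\|/N$, and so

$$\langle G_{y'}(z')-G_y(z),\,y'+\eta z'-y-\eta z\rangle\ge-\frac{8\eta^2}{N}\|z'-z\| .$$

Apply this to independent $u\sim\pi$ and $u'\sim\pi'$ and take expectations. The left side becomes $\langle Y'-Y,X'-X\rangle+\eta(\nu+\nu')$. Since $\|u'-u\|\le\|z'-z\|+6\rho$, we obtain (6). ∎

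Next we show that a sample drawn at $c$ can be used anywhere in the ball around $c$.

**Lemma 2.** Let $V(u,c)\le\rho^2$, $W=W(u,\hat c)$ and $D=F_m(y+\eta\hat c)-F_m(y+\eta\hat c')$, with $m,\hat c,\hat c'$ drawn as in Algorithm 1. Then

$$\|\mathbb E[WD]-G_y(u)+G_y(c)\|_*\le4\eta\rho^2,\qquad \mathbb E\|WD\|_*^2\lesssim\Lambda\eta^2\rho^2 .$$

*Proof.* Put $\beta_i=\sqrt{u_i/c_i}$, so that $\sum_ic_i(\beta_i-1)^2=H^2(u,c)\le\rho^2$. The inequality $\beta^2-2\le2(\beta-1)^2$ gives $\|(u-2c)_+\|\le2\rho^2$, hence $\|\tilde u-u\|\le4\rho^2$. Since $W$ is a likelihood ratio, $\mathbb E[WD]=G_y(\tilde u)-G_y(c)$. The first claim follows from (5).

For $i\sim c$, the variable $\varrho=\tilde u_i/c_i-1$ has mean zero and $|\varrho|\le2$. It differs from $\min(\beta_i^2,2)-1$ by a constant, so

$$\mathbb E\varrho^2\le\mathbb E(\min(\beta_i^2,2)-1)^2\le(1+\sqrt2)^2\,\mathbb E(\beta_i-1)^2\le6\rho^2 .$$

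Therefore $\mathbb E(1+\varrho)^4\le1+18\,\mathbb E\varrho^2\le1+1/N$, and $\mathbb EW^4\le e$.

Given $m$, each coordinate of $D$ is a centered function of $2N$ independent indices with differences at most $2\eta/N$. By Lemma A.3 it is sub-Gaussian with variance proxy $2\eta^2/N$. A union bound over the coordinates gives $\mathbb E\|D\|_*^4\lesssim(\Lambda\eta^2\rho^2)^2$. The second claim now follows from the Cauchy–Schwarz inequality. ∎

The *state of a round* is $(y,\pi)$, where $\pi$ is uniform on the points $u_1,\dots,u_B$ of Algorithm 1. Its mean is the returned point $z$.

**Lemma 3.** Run Algorithm 1 with admissible $\psi$, $0<t\le A$ and $c\in\operatorname{dom}g$. With probability at least $1-(2n+2)e^{-\Lambda}$, we have $\hat\ell=\psi+\langle t(Y-G_y(c))+\zeta,\cdot\rangle$ for a vector $\zeta$, and

$$\|\zeta\|_*\lesssim\sigma\rho,\qquad t\nu\lesssim\sigma\rho^2,\qquad \hat\ell(z)-\hat\ell(w)\lesssim\sigma\rho^2. \tag{7}$$

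*Proof.* Let $P_j=t(G_y(u_j)-G_y(c))$, so that $\zeta=\frac1B\sum_j(Z_j-P_j)$. Let $\mathbb E_j$ denote expectation given the first $j-1$ samples, which determine $u_j$.

By Lemma 2 and (4), the unclipped vector has conditional second moment $\lesssim\tau\sigma\rho$. Clipping therefore changes its mean by $\lesssim\sigma\rho$. Together with $4t\eta\rho^2\le4\sigma\rho$, this gives

$$\|\mathbb E_jZ_j-P_j\|_*\lesssim\sigma\rho,\qquad \|Z_j\|_*\le\tau,\qquad \sum_j\mathbb E_j\|Z_j\|_*^2\lesssim B\tau\sigma\rho=\Lambda\tau^2 .$$

Apply Freedman's inequality to the coordinates of $\pm Z_j$, to $\langle Z_j,c-u_j\rangle$ and to $\|Z_j\|_*^2$, each centered by its conditional mean. Since $\Lambda\tau=B\sigma\rho$ and $\|u_j-c\|\le\sqrt2\rho$, with the stated probability

$$\|\zeta\|_*\lesssim\sigma\rho,\qquad \frac1B\sum_j\langle P_j-Z_j,u_j-c\rangle\lesssim\sigma\rho^2,\qquad \sum_j\|Z_j\|_*^2\lesssim(B\sigma\rho)^2. \tag{8}$$

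Let $\Omega_j=\sum_{i\le j}\langle Z_i,\cdot\rangle+j\psi+\sigma BV(\cdot,c)$. The point $u_j$ minimizes the $\sigma B$-strongly convex function $\Omega_{j-1}+\psi$ on $\mathcal B$. Hence

$$\min_{\mathcal B}\Omega_j\ge\min_{\mathcal B}\Omega_{j-1}+\psi(u_j)+\langle Z_j,u_j\rangle-\frac{\|Z_j\|_*^2}{2\sigma B}.$$

Sum over $j$, and use $\min_{\mathcal B}\Omega_0=0$, $\min_{\mathcal B}\Omega_B\le\Omega_B(w)$, convexity of $\psi$ and (8). This yields

$$\frac1B\sum_j\langle Z_j,u_j-z\rangle+\hat\ell(z)-\hat\ell(w)\lesssim\sigma\rho^2 .$$

The first term equals $t\nu-\frac1B\sum_j\langle P_j-Z_j,u_j-c\rangle+\langle\zeta,c-z\rangle$. By (8), $t\nu+[\hat\ell(z)-\hat\ell(w)]\lesssim\sigma\rho^2$.

The bracket is nonnegative because $z\in\mathcal B$. Inequality (6) for two equal states, together with (4), gives $t\nu\ge-C\sigma\rho^2$. So each of the two terms is $\lesssim\sigma\rho^2$. ∎

We now estimate the error of $\hat G$. Number the passes through lines 8–11 by $i=1,2,\dots$. For a round $i$ belonging to step $k$, define:

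- $E_i=A(\hat G-G_y(c))$, evaluated after lines 9–10;
- $\xi_i=E_i$ in the first round of an epoch, and $\xi_i=E_i-E_{i-1}$ otherwise;
- $d_i=\rho+\|v_k-w_k\|$ in the first round of the step, and $d_i=\rho$ otherwise;
- $a_i=(1-\gamma)\frac tA(v_k-w_k)$.

Let $I_0=SK\lceil3+\Lambda/\rho^2\rceil$.

**Lemma 4.** With probability at least $1-\delta/2$, every interval $I\subseteq[1,I_0]$ of executed rounds satisfies

$$\Big\|\sum_{i\in I}\xi_i\Big\|_*^2\lesssim\gamma\sigma^2\sum_{i\in I}d_i^2,\qquad \sum_{i\in I}\langle\xi_i,a_i\rangle\le\Lambda+C\gamma\sigma^2\sum_{i\in I}d_i^2. \tag{9}$$

*Proof.* Condition on the rounds before $i$. Then $\xi_i$ has mean zero.

In line 10 we have $\|c-c^-\|\le\sqrt2\rho$. Also $y=y^-$, except in the first round of a step, where $y-y^-=\eta(z_k-v_k)$ and $\|z_k-w_k\|\le3\rho$. By (5), the mean of one summand given $m_j$ has norm $\lesssim\eta d_i$. For a fixed vector $a$, the deviation from this mean in direction $a$ is sub-Gaussian with variance proxy $\lesssim\eta^2\rho^2\|a\|^2$, as in Lemma 2. In line 9 only such deviations occur, and there are $M\ge B$ independent summands.

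In both cases Lemma A.3 and (4) give

$$\mathbb E\big[e^{\langle\xi_i,a\rangle}\mid\text{past}\big]\le\exp\big(C\|a\|^2\gamma\sigma^2d_i^2/\Lambda^2\big).$$

Fix an interval $I$ and predictable vectors $a_i'$, with $\xi_i=d_i=0$ after termination. Markov's inequality for the exponential supermartingale shows that, with probability at least $1-e^{-\Lambda}$,

$$\sum_{i\in I}\langle\xi_i,a_i'\rangle\le\Lambda+\frac{C\gamma\sigma^2}{\Lambda^2}\sum_{i\in I}\|a_i'\|^2d_i^2 .$$

Take a union bound over all intervals and over the choices $a_i'=a_i$ and $a'_i=\pm2^l\mathbf e_j$, with $j\le n$ and integer $|l|\le\Lambda$. The number of events is polynomial in $n,\kappa,\Lambda$.

The first choice gives the second inequality of (9). For the first inequality, put $\Sigma^2=\gamma\sigma^2\sum_{I}d_i^2$ and choose $2^l$ within a factor $2$ of $\Lambda/\Sigma$. Such an $l$ is available because $\Sigma$ and $1/\Sigma$ are polynomially bounded. ∎

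Let $\mathcal E$ be the event that (9) holds and that the conclusion of Lemma 3 holds in each of the first $I_0$ rounds. Then $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, round $i\le I_0$ returns

$$\hat\ell=\phi+\langle tY+\tfrac tAE_i+\zeta,\cdot\rangle . \tag{10}$$

Moreover, let $0<t\le A$, and take two states, each of which is a point mass or comes from such a round of weight at least $t/2$. Then (4), (6) and (7) give

$$\tfrac t\eta\langle Y'-Y,X'-X\rangle\ge-C\sigma\rho(\|z'-z\|+\rho). \tag{11}$$

The next lemma charges the length of a step to the distance it moves.

**Lemma 5.** On $\mathcal E$, Algorithm 2 ends within $I_0$ passes, and the number $J_k$ of rounds in step $k$ satisfies

$$J_k\rho^2\lesssim\Lambda\big(\rho^2+H^2(z_{k+1},w_k)\big).$$

*Proof.* Suppose $J$ rounds of the step have been executed, all among the first $I_0$. In this proof they are numbered $1,\dots,J$. Round $j$ has center $c_{j-1}$ and returns $(\hat\ell_j,c_j,\bar z_j)$, where $c_0=w_k$. Write $\bar Y_j,E_j,\zeta_j$ for its quantities in (10).

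The map $u\mapsto\arg\min\{\phi+\langle tG_y(u)+\frac tAE_J,\cdot\rangle\}$ is continuous on $\Delta^n$ by (5) and strong convexity. By Brouwer's theorem it has a fixed point $u$. Let $\ell^*$ be the function that $u$ minimizes, and put $V_j=V(u,c_j)$.

The center $c_{j-1}$ is a Slater point for the ball constraint. So there is $\mu_j\ge0$ such that $c_j$ minimizes $\hat\ell_j+\mu_jV(\cdot,c_{j-1})$ and $\mu_jV(c_j,c_{j-1})=\mu_j\rho^2$. By Lemma A.2 and (7),

$$\mu_j(V_{j-1}-V_j-\rho^2)\ge V_j+\hat\ell_j(c_j)-\hat\ell_j(u)\ge V_j+\hat\ell_j(\bar z_j)-\hat\ell_j(u)-C\sigma\rho^2 .$$

By (9), $\|E_j-E_J\|_*\lesssim\sigma\rho\sqrt{J-j}$. Using $\ell^*(\bar z_j)\ge\ell^*(u)$, and (11) with the point mass at $u$, we get

$$\begin{aligned}\hat\ell_j(\bar z_j)-\hat\ell_j(u)&\ge\big\langle t(\bar Y_j-G_y(u))+\tfrac tA(E_j-E_J)+\zeta_j,\ \bar z_j-u\big\rangle\\&\ge-C\sigma\rho\sqrt{J-j+1}\,(\|\bar z_j-u\|+\rho).\end{aligned}$$

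Since $\|\bar z_j-u\|\le\sqrt{2V_j}+3\rho$, Young's inequality gives $\mu_j(V_{j-1}-V_j-\rho^2)\ge\frac12V_j-C\sigma(J-j+1)\rho^2$. Thus, for some $C_1$,

$$V_j>C_1\sigma(J-j+1)\rho^2\quad\Longrightarrow\quad\mu_j>0\ \text{ and }\ V_{j-1}\ge V_j+\rho^2. \tag{12}$$

Let $J\ge2$. Round $J-1$ did not leave the loop, so $\rho^2=V(c_{J-1},c_{J-2})\le2\Lambda(V_{J-1}+V_{J-2})$ by the triangle inequality for $H$. One of $V_{J-1},V_{J-2}$ is therefore at least $\rho^2/(4\Lambda)>3C_1\sigma\rho^2$. By (12), $V_{J-2}>3C_1\sigma\rho^2$ in either case. Since $C_1\sigma\le1$, we can apply (12) successively for $j=J-2,\dots,1$, which gives

$$(J-2)\rho^2\le V_0\le\Lambda. \tag{13}$$

This also holds for $J=1$. By induction over the steps, no step reaches $\lceil3+\Lambda/\rho^2\rceil$ rounds. This proves the first claim.

Now take $J=J_k$. Then $\mu_J=0$, so $V_J\le\rho^2$ by (12). The points $c_J$ and $z_{k+1}$ lie in the same ball, so $H(u,w_k)\le3\rho+H(z_{k+1},w_k)$. Combining (13) with $V_0\le\Lambda H^2(u,w_k)$ proves the second claim. ∎

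The following deterministic inequality will be applied to both averaging loops.

**Lemma 6.** Let $r,f$ be convex and finite on $\operatorname{dom}g$, and let $0<\beta\le\frac12$, $\theta>0$, $\theta'=q(\beta)\theta$. Put $\ell=r+\theta f$ and $\ell'=r+\theta'(f+\langle D,\cdot\rangle)$. For any $v,z,w,w'\in\operatorname{dom}g$ and $v'=(1-\beta)v+\beta z$,

$$\begin{aligned}&\big[\ell'(v')-\ell'(w')-\tfrac12r(v')\big]-\big[\ell(v)-\ell(w)-\tfrac12r(v)\big]\\&\quad\le[\ell'(z)-\ell'(w')]-(1-\tfrac\beta2)[\ell(z)-\ell(w)]-\tfrac\beta2[\ell(v)-\ell(w)]-(1-\beta)\theta'\langle D,z-v\rangle .\end{aligned}$$

*Proof.* The function $\ell'-\frac12r$ is convex, so

$$\ell'(v')-\tfrac12r(v')\le\ell'(z)+(1-\beta)[\ell'(v)-\ell'(z)]-\tfrac{1-\beta}2r(v)-\tfrac\beta2r(z).$$

With $q=q(\beta)$ we have $\ell'=q\ell-(q-1)r+\theta'\langle D,\cdot\rangle$. Hence

$$(1-\beta)[\ell'(v)-\ell'(z)]=(1-\tfrac\beta2)[\ell(v)-\ell(z)]-\tfrac\beta2[r(v)-r(z)]-(1-\beta)\theta'\langle D,z-v\rangle .$$

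Substitute this into the first inequality and rearrange. ∎

Attach to each $x_s$ a state with position $x_s$. For $s=0$ take the point mass at $x_0$ with base $(1-\eta)x_0$. For $s\ge1$ take the state of the last round of epoch $s-1$, whose weight is $A_s$. Let $Y^s$ be the value of this state. By (10) and line 1,

$$r_s=\ell^s+\langle\zeta^s,\cdot\rangle,\qquad\text{where }\ \ell^s=h+A_s(g+\langle Y^s,\cdot\rangle).$$

Here $\|\zeta^0\|_*\le2A_0\le2\sigma\rho^2$. For $s\ge1$, $\zeta^s=\frac{A_s}AE_i+\zeta$, with $E_i,\zeta$ taken from that last round. The ball constraint is inactive when a step ends, so $w^s$ minimizes $r_s$ on $\operatorname{dom}g$.

Inside epoch $s$, let state $0$ be the point mass at $z_0:=w_0$ with the base of step $0$. For $k\ge1$, let state $k$ be that of the last round of step $k-1$. State $k$ has mean $z_k$, position $X_k=(1-\alpha)x_s+\alpha v_k$ and a value that we call $Y_k$. Let $\Xi_k$ be the sum of the $\xi_i$ over the rounds of step $k$, and define

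$$f_k=h+A_{s+1}\Big(g+\Big\langle Y_k+\frac1A\sum_{j<k}\Xi_j,\cdot\Big\rangle\Big)-r_s,\qquad \ell_k=r_s+\theta_kf_k,$$

$$\Psi_k=\ell_k(v_k)-\ell_k(w_k)-\tfrac12\big[r_s(v_k)-r_s(w^s)\big],$$

$$Q_k=\rho^2+H^2(z_{k+1},w_k)+\gamma\|v_k-w_k\|^2,\qquad Q^s=\sum_{k=0}^{K-1}Q_k .$$

Each $f_k$ is convex, since it equals $(A_{s+1}-A_s)g$ plus a linear function.

**Lemma 7.** On $\mathcal E$, with sums over the rounds of epoch $s$,

$$\gamma\sum_id_i^2\lesssim\Lambda Q^s,\qquad\|\zeta^{s+1}\|_*^2\lesssim\min\{1,\sigma Q^s\}, \tag{14}$$

$$\Psi_K\le-\tfrac19Q^s+K\rho^2+\sum_i\langle\xi_i,a_i\rangle. \tag{15}$$

*Proof.* Over the rounds of step $k$ we have $\sum d_i^2\lesssim J_k\rho^2+\|v_k-w_k\|^2$. Lemma 5 and (9) therefore give

$$\sum_{\text{step }k}d_i^2\lesssim\Lambda,\qquad\gamma\sum_{\text{step }k}d_i^2\lesssim\Lambda Q_k,\qquad\|\Xi_k\|_*^2\lesssim\sigma Q_k. \tag{16}$$

By (7) and (9), $\|\zeta^{s+1}\|_*^2\lesssim\sigma^2\rho^2+\gamma\sigma^2\sum_id_i^2$. Summing (16) over $k$ and using $\gamma K\lesssim\Lambda$ proves (14) for every epoch.

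We next show that for all $0\le k\le K$ and $u\in\operatorname{dom}g$,

$$\ell_k(u)-\ell_k(w_k)\ge\tfrac12V(u,w_k)-C\sigma\rho^2. \tag{17}$$

For $k\ge1$, (10) gives $\ell_k=\hat\ell-\langle\zeta,\cdot\rangle$ in the last round of step $k-1$, and $w_k$ minimizes $\hat\ell$ on $\operatorname{dom}g$. So (17) follows from Lemma A.2, (7) and Young's inequality.

For $k=0$, with $q=q(\alpha)$,

$$f_0=(q-1)(r_s-h)+\langle A_{s+1}(Y_0-Y^s)-q\zeta^s,\cdot\rangle .$$

Here $w_0$ minimizes $r_s$, $\|Y_0-Y^s\|_*\le2$ and $\|\zeta^s\|_*\lesssim1$. Hence $f_0(u)-f_0(w_0)\ge-CA$. Now (17) follows from Lemma A.2 and $A\theta_0\le\sigma\rho^2$.

Apply Lemma 6 with $r=r_s$, $\beta=\gamma$, $\ell=\ell_k$, $\ell'=\ell_{k+1}$ and $(v,z,w,w')=(v_k,z_{k+1},w_k,w_{k+1})$. Its left side is $\Psi_{k+1}-\Psi_k$. On the right, the first term is $\lesssim\sigma\rho^2$ by (7). By (17), the next two terms total at most $-\frac18(Q_k-\rho^2)+C\sigma\rho^2$.

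Since $X_{k+1}-X_k=\eta(z_{k+1}-v_k)$, the last term equals

$$-(1-\gamma)\frac t\eta\langle Y_{k+1}-Y_k,X_{k+1}-X_k\rangle-(1-\gamma)\frac tA\langle\Xi_k,z_{k+1}-w_k\rangle+\sum_{\text{step }k}\langle\xi_i,a_i\rangle,$$

where $t=\theta_{k+1}A_{s+1}$. The first part is $\lesssim\sigma Q_k$ by (11) and $\|z_k-w_k\|\le3\rho$. The second is $\lesssim\sqrt\sigma\,Q_k$ by (16). As $\sqrt\sigma=1/\Lambda$ is small,

$$\Psi_{k+1}-\Psi_k\le-\tfrac19Q_k+\rho^2+\sum_{\text{step }k}\langle\xi_i,a_i\rangle .$$

Summing over $k$ and using $\Psi_0=0$ gives (15). ∎

We can now prove the main result.

**Theorem 1.** Consider problem (1)+(2) on $\Delta^n$ under Assumptions 1 and 2. Let $0<\varepsilon\le L$, $\kappa=L/\varepsilon$, $\delta\in(0,1)$ and $\Lambda=C_0\ln(2n\kappa/\delta)$. With probability at least $1-\delta$, Algorithm 2, applied after reduction to (3), yields a point $x$ with $\operatorname{Gap}(x)\le\varepsilon$ using

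$$\mathcal O\big(\Lambda^9(M+\sqrt M\kappa)\big)\ \text{ oracle calls in }\ \mathcal O\Big(\Lambda^9\Big(\frac\kappa{\sqrt M}+\kappa^{2/3}\Big)\Big)\ \text{ rounds.}$$

*Proof.* Assume first that (3) holds, and work on $\mathcal E$. Put

$$\Phi_s=\ell^s(x_s)-\ell^s(w^s)-\tfrac12h(x_s),\qquad Q=\sum_{s=0}^{S-1}Q^s .$$

*One epoch.* For epoch $s$ let

$$\Gamma=r_{s+1}(v_K)-r_{s+1}(w^{s+1}),\qquad\Gamma'=r_s(v_K)-r_s(w^s),\qquad\chi=\|\zeta^s\|_*+\|\zeta^{s+1}\|_*+\sigma\rho .$$

By Lemma A.2, $\|v_K-w^{s+1}\|^2\le2\Gamma$, $\|v_K-w^s\|^2\le2\Gamma'$, and

$$\ell^s(u)-\ell^s(w^s)\ge-\tfrac12\|\zeta^s\|_*^2\qquad\text{for all }u\in\operatorname{dom}g. \tag{18}$$

Apply Lemma 6 with $r=h$, $\beta=\alpha$, $\ell=\ell^s$, $\ell'=\ell^{s+1}$ and $(v,z,w,w')=(x_s,v_K,w^s,w^{s+1})$. Since $v_K-x_s=\frac\gamma\eta(x_{s+1}-x_s)$, inequality (11) bounds its last term by $C\sigma\rho(\|w^{s+1}-w^s\|+\rho)$. Using (18) for the third term and $\alpha\le\frac14$, we obtain

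$$\Phi_{s+1}-\Phi_s\le\Gamma-\tfrac78\Gamma'+C\chi(\sqrt\Gamma+\sqrt{\Gamma'})+\chi^2+C\sigma\rho^2 .$$

The difference $r_{s+1}-\ell_K$ is linear with norm $\lesssim\sigma\rho$, so $\Gamma-\frac12\Gamma'\le\Psi_K+C\chi\sqrt\Gamma$. Write

$$\Gamma-\tfrac78\Gamma'=\tfrac32(\Gamma-\tfrac12\Gamma')-\tfrac12\Gamma-\tfrac18\Gamma' .$$

By Young's inequality the two negative terms absorb the square roots, which leaves

$$\Phi_{s+1}-\Phi_s\le\tfrac32\Psi_K+C(\chi^2+\sigma\rho^2).$$

*Summation.* By (14), the terms $\chi^2+\sigma\rho^2$ sum to $\lesssim\sigma Q$ over all epochs. By (9) and (14), the sum of $\langle\xi_i,a_i\rangle$ over the whole run is at most $\Lambda+C\sigma Q$. Using (15), (4) and $\Phi_0\le0$, we get

$$\Phi_S\le-\tfrac16Q+C\sigma Q+C\Lambda^2 .$$

On the other hand, (18) at $s=S$ gives, for every $u\in\operatorname{dom}g$,

$$\Phi_S\ge A\big[\langle Y^S,x_S-u\rangle+g(x_S)-g(u)\big]-\ln n-C\sigma Q .$$

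Therefore

$$A\big[\langle Y^S,x_S-u\rangle+g(x_S)-g(u)\big]+\tfrac17Q\le C\Lambda^2. \tag{19}$$

*Accuracy.* By the definition of a value, $Y^S=\mathbb EF(\tilde X)$ for a random point $\tilde X\in\Delta^n$ with mean $x_S$ and $\|\tilde X-x_S\|\le2\eta$. By monotonicity,

$$\begin{aligned}\langle F(u),x_S-u\rangle&\le\mathbb E\langle F(\tilde X),\tilde X-u\rangle\\&=\langle Y^S,x_S-u\rangle+\mathbb E\langle F(\tilde X)-F(x_S),\tilde X-x_S\rangle\\&\le\langle Y^S,x_S-u\rangle+4\eta^2 .\end{aligned}$$

Since $\eta^2\le1/A$, (19) gives $\operatorname{Gap}(x_S)\le C\Lambda^2/A\le\varepsilon/4$.

*Cost.* Taking $u=x_S$ in (19) gives $Q\lesssim\Lambda^2$. By Lemma 5, the number of rounds is $\lesssim\Lambda Q/\rho^2\lesssim\Lambda^3/\eta$. There are $S+1$ full sums, and each round makes at most $4B$ other calls. So the number of calls is $\lesssim\Lambda^3(M/\alpha+1/\eta)$. The stated bounds follow from

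$$\frac1\alpha=\max\Big\{4,\frac{\Lambda^6\kappa}{\sqrt M}\Big\},\qquad\frac1\eta=\max\Big\{\frac2\alpha,(\Lambda^5\kappa)^{2/3}\Big\}.$$

*Reduction to (3).* Divide $F_m$, $g$ and $\varepsilon$ by $L$. Let $\lambda=\varepsilon/16$ and $\mathcal Tx=(1-\lambda)x+\lambda\mathbf 1/n$. Keep the operators, and replace $g$ by the function $\tilde g$ with domain $\mathcal T(\operatorname{dom}g)$ defined by $\tilde g(\mathcal Tx)=(1-\lambda)g(x)$. The new problem satisfies (3).

Since $\|F(\mathcal Tu)-F(u)\|_*\le2\lambda$, its gap at $\mathcal Tx$ is at least $(1-\lambda)(\operatorname{Gap}(x)-4\lambda)$. Hence $x=\mathcal T^{-1}x_S$ satisfies $\operatorname{Gap}(x)\le\varepsilon$. ∎

For comparison with [1], we restate the result in expectation and for a prescribed batch size.

**Corollary 1.** For every integer $b\ge1$, one can reach $\mathbb E[\operatorname{Gap}(x)]\le\varepsilon$ in

$$\tilde{\mathcal O}\Big(\frac{M+\sqrt M\kappa}{b}+\frac\kappa{\sqrt b}+\kappa^{2/3}\Big)$$

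rounds of $b$ calls each. For $b\le M$, the total number of calls is $\tilde{\mathcal O}(M+\sqrt M\kappa+b\kappa^{2/3})$. This equals $\tilde{\mathcal O}(M+\sqrt M\kappa)$ whenever $b\le\min\{M,\sqrt M\kappa^{1/3}\}$.

*Proof.* Apply Theorem 1 with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(18L)$. If either budget is exceeded, stop and take any point of $\operatorname{dom}g$.

Let $\varphi=g+\langle F(\mathbf 1/n),\cdot\rangle$. By Assumption 2, $|\operatorname{Gap}(x)-(\varphi(x)-\min\varphi)|\le4L$. If $\varphi(x)-\min\varphi>5L$, replace the output by a minimizer of $\varphi$. A successful output is never replaced, and the gap is now always at most $9L$. Hence $\mathbb E[\operatorname{Gap}(x)]\le\varepsilon/2+9L\delta=\varepsilon$.

If $b\le M$, split each round into batches of size $b$, padding the last one. The number of batches is at most the number of rounds plus the number of calls divided by $b$. If $b>M$, first repeat every component $\lceil b/M\rceil$ times. This preserves $F$ and gives between $b$ and $2b$ components. ∎

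**Corollary 2.** Let Assumptions 1 and 2 hold on $\mathcal X=\mathbb R^n$ with the $\ell_1$ norm, and let $g$ be any proper convex lower semicontinuous function. Suppose $\mathcal C$ lies in a ball $\{x:\|x-\bar x\|\le R\}$ that meets $\operatorname{dom}g$. Then, for $0<\varepsilon\le LR^2$, Theorem 1 and Corollary 1 hold with $\kappa=LR^2/\varepsilon$. All queries lie in this ball.

*Proof.* For $u=(u^+,u^-)\in\Delta^{2n}$ put $\mathcal Tu=\bar x+R(u^+-u^-)$. This maps $\Delta^{2n}$ onto the ball. Define $\tilde F_m(u)=R\,(F_m(\mathcal Tu),-F_m(\mathcal Tu))$ and $\tilde g=g\circ\mathcal T$ on $\Delta^{2n}$.

Each $\tilde F_m$ is $LR^2$-Lipschitz, and $\langle\tilde F(u),u'-u\rangle=\langle F(\mathcal Tu),\mathcal Tu'-\mathcal Tu\rangle$. Thus $\tilde F$ is monotone, and the gap of the new problem at $u'$ is at least $\operatorname{Gap}(\mathcal Tu')$. ∎

For any prox-function that is 1-strongly convex in $\ell_1$, one can take $R^2$ equal to twice the largest Bregman distance from the starting point to $\mathcal C$. So the dependence on the domain is no worse than in [1, Theorem 2].

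The last result shows that the restriction to $p=1$ is necessary. Its proof adapts the standard argument with hidden random directions (see [17, 20]), and its notation is local.

**Theorem 2.** Let $p\in(1,2]$, $p^*=p/(p-1)$, and let $T\ge2$ and $b\ge1$ be integers. In some dimension $n=\mathcal O_p((T^3\ln(bT))^{p^*/2})$ there is a compact convex subset $\mathcal C$ of the unit $\ell_p$ ball with the following property. Let $g$ be the indicator of $\mathcal C$. For every randomized method that makes fewer than $T$ rounds of $b$ calls, there is a monotone operator $F=F_1=\dots=F_M$, $8$-Lipschitz from $\ell_p$ to $\ell_{p^*}$, on which the output satisfies $\mathbb E[\operatorname{Gap}(x)]\ge1/(20T)$.

*Proof.* Let $\theta=T^{-3/2}/100$ and $d=\lceil CT^3\ln(bT)\rceil$. Let $a_1,\dots,a_T$ be a uniformly random orthonormal family in $\mathbb R^d$. Write $\Pi$ for the projection onto the Euclidean unit ball, and put $\varphi(t)=\operatorname{sign}(t)(|t|-\theta)_+$. Define

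$$U(v)=v-\frac{a_1}{\sqrt T}-\sum_{i<T}\varphi(\langle a_i,\Pi v\rangle)\,a_{i+1}.$$

This is the identity minus a nonexpansive map, so it is monotone and $2$-Lipschitz in $\ell_2$.

Take $J$ from Lemma A.4, and set $F(x)=JU(J^\top x)$ and $\mathcal C=\{x:\|x\|_p\le1,\ \|J^\top x\|_2\le1\}$. Then $F$ is monotone and $8$-Lipschitz. By duality, $J^\top\mathcal C$ is the Euclidean unit ball. It therefore suffices to prove the bound for $U$ on that ball.

Fix the random seed of the method. Consider an auxiliary run in which round $j$ is answered with the sum restricted to $i<j$, and regard the output $v$ as a query of round $T$. The queries of round $j$ then depend only on $a_1,\dots,a_{j-1}$. By Lemma A.4 and a union bound, with probability at least $\frac12$ every query $v'$ of every round $j$ satisfies $|\langle a_i,\Pi v'\rangle|\le\theta$ for all $i\ge j$. On this event the auxiliary run coincides with the true one, and a feasible output satisfies $|\langle a_T,v\rangle|\le\theta$.

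Let $v^*=T^{-1/2}\sum_ia_i$, $P=\sum_{i<T}a_{i+1}a_i^\top$, $u=\frac12(v+v^*)$ and $w=\frac12(v-v^*)$. Then $\|U(u)-(w-Pw)\|_2\le\theta\sqrt T$, and

$$\langle w-Pw,w\rangle\ge\tfrac12(\|w\|_2^2-\|Pw\|_2^2)\ge\tfrac12\langle a_T,w\rangle^2 .$$

Since $v-u=w$ and $\|w\|_2\le1$,

$$\langle U(u),v-u\rangle\ge\tfrac18(T^{-1/2}-\theta)^2-\theta\sqrt T\ge\frac1{10T}.$$

The gap is always nonnegative, so averaging over the random family proves the claim. ∎

## A Basic facts

**Lemma A.1.** On $\Delta^n$,

$$\tfrac12\|u-v\|^2\le V(u,v),\qquad\tfrac14\|u-v\|^2\le H^2(u,v)\le V(u,v).$$

Under (3), all $u,v\in\operatorname{dom}g$ also satisfy $V(u,v)\le\Lambda$ and $V(u,v)\le\Lambda H^2(u,v)$.

*Proof.* The displayed inequalities are classical. Under (3), $\beta_i^2=u_i/v_i\le16n\kappa$, which gives $V\le\Lambda$. Next, $V=\sum_iv_i(2\beta_i^2\ln\beta_i-\beta_i^2+1)$ and $H^2=\sum_iv_i(\beta_i-1)^2$. For $\beta\le2$, the inequality $\ln\beta\le\beta-1$ bounds the bracket by $(2\beta+1)(\beta-1)^2\le5(\beta-1)^2$. For $\beta\ge2$, the bracket is at most $4(\beta-1)^2\ln(16n\kappa)$. ∎

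**Lemma A.2** (three-point inequality). Assume (3). If $a>0$, $f-ah$ is convex on $\operatorname{dom}g$, and $w$ minimizes $f$ there, then $f(u)\ge f(w)+aV(u,w)$ for all $u\in\operatorname{dom}g$.

**Lemma A.3** ([21, 22]). Call $X$ sub-Gaussian with variance proxy $v$ if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2v/2}$ for all real $\lambda$.

1. (Hoeffding, McDiarmid.) A function of $N$ independent variables that changes by at most $a$ when one variable changes is sub-Gaussian with variance proxy $Na^2/4$. In particular, a variable with $|X|\le a$ has variance proxy $a^2$.
2. (Freedman.) If martingale differences satisfy $|X_j|\le a$ and their conditional variances sum to at most $v$, then $\mathbb P(\sum_jX_j>\sqrt{2v\Lambda}+a\Lambda)\le e^{-\Lambda}$.

**Lemma A.4** ([22, 23]).

1. If $a$ is uniform on the unit sphere of a $D$-dimensional Euclidean subspace and $\|v\|_2\le1$, then $\mathbb P(|\langle a,v\rangle|>\theta)\le2e^{-D\theta^2/2}$.
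2. For $2\le p^*<\infty$ and every $d$, there are $n=\mathcal O_p(d^{p^*/2})$ and a linear map $J:\mathbb R^d\to\mathbb R^n$ with $\|v\|_2\le\|Jv\|_{p^*}\le2\|v\|_2$ for all $v$.
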